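\documentclass[10pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{fourier}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\osc}{osc}


\begin{document}

\title{A Short Error Analysis of Blocked Particle Filtering with Enlarged Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blocked particle filters estimate a high-dimensional random field by updating small blocks of sites separately. Rebeschini and van Handel bounded their error uniformly in time and dimension, with a bias that decays with the distance to the boundary of the block. Bertoli and Bishop (2014) enlarge each block during the update, and state that the bias then decays with the distance to the boundary of the enlarged block. We show that this statement is false, and we prove two corrected forms of it. For their algorithm, the bound holds with the boundary of the original block. If each block keeps its enlarged particles between updates, it holds with the boundary of the enlarged block. One short, self-contained argument gives both results, and also the theorem of Rebeschini and van Handel. We write the sampling error as an extra likelihood factor, so that a single Dobrushin comparison controls bias and sampling error together. No separate results on filter stability or decay of correlations are needed, and there is no computation tree.
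\end{abstract}

\section{Introduction}

A particle filter represents the conditional law of a hidden Markov chain by $N$ weighted random samples. Under mixing assumptions its error is of order $N^{-1/2}$ uniformly in time \cite{DG}, but the sample size required typically grows exponentially with the dimension \cite{BLB}. When the state is a random field with short-range interactions, a natural remedy is to treat small regions of the field separately. Approximation of a filter by a product of marginals goes back to \cite{BK}, and local particle filters are surveyed in \cite{FB}. Updates that draw on a neighbourhood of each block appear in \cite{FS} for smoothing, in \cite{RW} for factorial hidden Markov models, and in \cite{RCK} for sequential Markov chain Monte Carlo.

\subsection{Background: The Motivating Papers}

In \cite{RvH} Rebeschini and van Handel prove a dimension-free error bound for the blocked particle filter. Their proof, which takes some thirty pages, treats bias and variance separately. For the bias they establish local stability of the exact filter, a time-uniform decay of correlations for the ideal blocked filter, and a bound on the one-step blocking error. For the variance they establish stability of the ideal blocked filter by unfolding it on a computation tree. The Dobrushin comparison theorem is applied repeatedly. The analysis is extended to a weaker mixing assumption in \cite{RvH2} and to parameter learning in \cite{NI}. We know of no earlier proof simpler than that of \cite{RvH}.

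The bound of \cite{RvH} is poor near the boundary of a block. In \cite{BBad} Bertoli and Bishop average this effect over time by cycling through several partitions. In \cite{BB}, which is the subject of the present paper, they propose to remove it by enlarging the blocks during the update. Their main result \cite[Theorem 3]{BB} is the bound of \cite{RvH} with enlarged blocks in place of the original ones. The proof is given in outline and follows the route of \cite{RvH}.

\subsection{Contribution}

The main theorem of \cite{BB} cannot be proved as stated, because it is false. We give an explicit model, with arbitrarily weak interactions, in which the bias does not change as the enlargement grows. We then prove two replacements. One keeps the algorithm of \cite{BB} and corrects the distance in the bound. The other keeps the distance and corrects the algorithm. In both, the mixing threshold and the constants are independent of the partition and of the enlargement. The first contains the main theorem of \cite{RvH} as a special case.

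The common proof, in Section \ref{sec:proof}, follows a single block. The other blocks act on it only as a random boundary condition, and its own sampling error is absorbed in an extra likelihood factor. This gives a measure on paths that can be compared directly with the exact posterior. Everything needed is proved here, including the comparison inequality.

\section{Problem Setup and the Blocked Filter}

The model is that of \cite{RvH,BB}. Let $G=(V,E)$ be a finite undirected graph with graph distance $d$, where $d(\cdot,\emptyset)=\infty$. Fix an integer $r\geq1$ and let $N(v):=\{w: d(v,w)\leq r\}$. For $J\subseteq V$ put
$$
	\partial J:=\{v\in J: N(v)\not\subseteq J\},\qquad \mathrm{int}(J):=J\setminus\partial J,\qquad \Delta:=\max_{v\in V}|N(v)|.
$$
The hidden chain $(X_n)$ and the observations $(Y_n)$ take values in products $\mathbb{X}=\prod_{v}\mathbb{X}^v$ and $\mathbb{Y}=\prod_v\mathbb{Y}^v$ of Polish spaces. A superscript $J$ denotes restriction to the sites in $J$. With respect to reference measures $\psi=\bigotimes_v\psi^v$ and $\varphi=\bigotimes_v\varphi^v$, the transition and observation densities are
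$$
	p(x,z)=\prod_{v\in V}p^v(x,z^v),\qquad g(x,y)=\prod_{v\in V}g^v(x^v,y^v).
$$
Each factor is a probability density in its second argument, and $p^v(x,z^v)$ depends on $x$ only through $x^{N(v)}$. Throughout we assume that, for some $0<\varepsilon,\kappa<1$,
\begin{equation}\label{eq:mix}
	\varepsilon\leq p^v(x,z^v)\leq\varepsilon^{-1},\qquad \kappa\leq g^v(x^v,y^v)\leq\kappa^{-1}\qquad\text{for all }x,z,y,v.
\end{equation}

We fix an arbitrary observation sequence and write $g^v_n:=g^v(\cdot,Y^v_n)$. Four operations on probability measures are used:
\begin{itemize}
	\item prediction, $(\mathsf{P}\rho)(dz):=\int p(x,z)\rho(dx)\,\psi(dz)$;
	\item marginalisation $\mathsf{B}^J$ onto $\mathbb{X}^J$;
	\item the update of a measure on $\mathbb{X}^J$, $(\mathsf{C}^J_n\rho)(dx)\propto\prod_{v\in J}g^v_n(x^v)\,\rho(dx)$;
	\item sampling $\mathsf{S}^N$, which returns the empirical measure of $N$ independent draws.
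\end{itemize}
The exact filter is given by $\pi^\mu_0=\mu$ and $\pi^\mu_n=\mathsf{C}^V_n\mathsf{P}\pi^\mu_{n-1}$.

\begin{definition}
Let $\|\cdot\|_2$ be the $L^2$ norm with respect to the random sampling. For random probability measures $\rho,\rho'$ and $I\subseteq V$, let
$$
	\VERT\rho-\rho'\VERT_I:=\sup_f\|\rho(f)-\rho'(f)\|_2,
$$
where $f$ ranges over the measurable functions of $x^I$ with $|f|\leq1$. The total variation distance is $\|\rho-\rho'\|:=\sup_{|f|\leq1}|\rho(f)-\rho'(f)|$.
\end{definition}

\subsection{Blocked Particle Filter}

Let $\mathcal{K}$ be a partition of $V$ and let $\mathsf{B}\rho:=\bigotimes_{K\in\mathcal{K}}\mathsf{B}^K\rho$. The blocked particle filter is the recursion $\hat\pi^\mu_n=\mathsf{C}^V_n\mathsf{B}\mathsf{S}^N\mathsf{P}\hat\pi^\mu_{n-1}$ started at $\mu$. Write $|\mathcal{K}|_\infty$ for the largest block size and $\Delta_{\mathcal{K}}$ for the largest number of blocks within distance $r$ of a block. We quote the following result for comparison only.

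\begin{theorem}[{\cite[Theorem 2.1]{RvH}}]\label{thm:rvh}
There is $\varepsilon_0<1$, depending only on $\Delta$ and $\Delta_{\mathcal{K}}$, with the following property. If \eqref{eq:mix} holds with $\varepsilon>\varepsilon_0$ and $\mu$ is a point mass, then for all $n\geq0$ and $I\subseteq K\in\mathcal{K}$,
$$
	\VERT\pi^\mu_n-\hat\pi^\mu_n\VERT_I\leq\alpha|I|\left[e^{-\beta_1d(I,\partial K)}+\frac{e^{\beta_2|\mathcal{K}|_\infty}}{\sqrt N}\right],
$$
where $0<\alpha,\beta_1,\beta_2<\infty$ depend only on $\varepsilon,\kappa,r,\Delta,\Delta_{\mathcal{K}}$.
\end{theorem}

\section{Enlarged Blocked Particle Filtering}

For an integer $b\geq0$ let $\overline{K}:=\{v:d(v,K)\leq b\}$ and $|\overline{\mathcal{K}}|_\infty:=\max_{K\in\mathcal{K}}|\overline{K}|$. Let $\Delta_{\overline{\mathcal{K}}}$ be the largest number of blocks within distance $r$ of an enlarged block. From now on $\hat\pi^\mu_n$ denotes the \emph{enlarged blocked filter} of \cite{BB}:
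\begin{equation}\label{eq:BB}
	\hat\pi^\mu_0=\mu,\qquad \hat\pi^\mu_n=\bigotimes_{K\in\mathcal{K}}\mathsf{B}^K\mathsf{C}^{\overline{K}}_n\mathsf{B}^{\overline{K}}\big(\mathsf{S}^N\mathsf{P}\hat\pi^\mu_{n-1}\big).
\end{equation}
The same $N$ particles serve all blocks. This is the operator $\mathsf{B}^{-1}\mathsf{C}^E_n\mathsf{B}^E\mathsf{S}^N\mathsf{P}$ of \cite{BB} written block by block, and for $b=0$ it is the blocked particle filter. Deleting $\mathsf{S}^N$ from \eqref{eq:BB} gives the ideal filter $\tilde\pi^\mu_n$.

The assertion of \cite[Theorem 3]{BB} is that, for $\varepsilon$ above a threshold depending on $\Delta$ and $\Delta_{\mathcal{K}}$, and for all $n\geq0$ and $I\subseteq K\in\mathcal{K}$,
\begin{equation}\label{eq:claim}
	\VERT\pi^\mu_n-\hat\pi^\mu_n\VERT_I\leq\alpha\left[e^{-\beta_1d(I,\partial\overline{K})}+\frac{e^{\beta_2|\overline{\mathcal{K}}|_\infty}}{\sqrt N}\right],
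\end{equation}
with positive finite constants depending only on $\varepsilon,\kappa,r,\Delta,\Delta_{\mathcal{K}},\Delta_{\overline{\mathcal{K}}}$. Two features of that statement appear to be slips. It omits the factor $|I|$ present in \cite[Theorems 4 and 5]{BB}, from which it is deduced. It also writes a general $\mu$ while quantifying over initial points $x\in\mathbb{X}$. We restore $|I|$ in the first term and allow any product measure $\mu$, which covers all point masses. Section \ref{sec:disc} shows that some dependence on $|I|$ and some restriction on $\mu$ are necessary.

The real obstacle to \eqref{eq:claim} is the marginalisation $\mathsf{B}^K$ in \eqref{eq:BB}. It makes the two sides of the boundary of $K$ independent at every step, however large $b$ is. To avoid this, let each block keep its own weighted sample $\nu^K_n$ on all of $\overline{K}$, and consult the other blocks only for sites outside $\overline{K}$. Starting from $\nu^K_0=\mathsf{B}^{\overline{K}}\mu$, set
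\begin{equation}\label{eq:pers}
	\check\pi^\mu_n:=\bigotimes_{K\in\mathcal{K}}\mathsf{B}^K\nu^K_n,\qquad
	\nu^K_{n+1}:=\mathsf{C}^{\overline{K}}_{n+1}\mathsf{S}^N\mathsf{B}^{\overline{K}}\mathsf{P}\big(\nu^K_n\otimes\mathsf{B}^{V\setminus\overline{K}}\check\pi^\mu_n\big),
\end{equation}
where different blocks sample independently given the past. We call $\check\pi^\mu_n$ the \emph{persistently enlarged filter}.

\section{Main Results and Discussion}

\begin{theorem}[Main result]\label{thm:main}
Assume \eqref{eq:mix} with
$$
	\varepsilon>\varepsilon_0:=\left(1-\frac{1}{2\Delta(\Delta+1)}\right)^{1/2},\qquad\text{so that}\qquad c:=2\Delta(\Delta+1)(1-\varepsilon^2)<1.
$$
Let $\mu=\bigotimes_v\mu^v$. Then for every partition $\mathcal{K}$, all $b\geq0$, $n\geq0$, $N\geq1$ and all $I\subseteq K\in\mathcal{K}$,
\begin{align*}
	\mathrm{(a)}\qquad\VERT\pi^\mu_n-\hat\pi^\mu_n\VERT_I&\leq\alpha\left[|I|\,e^{-\beta_1d(I,\partial K)}+\frac{e^{\beta_2|\overline{\mathcal{K}}|_\infty}}{\sqrt N}\right],\\
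	\mathrm{(b)}\qquad\VERT\pi^\mu_n-\check\pi^\mu_n\VERT_I&\leq\alpha\left[|I|\,e^{-\beta_1d(I,\partial\overline{K})}+\frac{e^{\beta_2|\overline{\mathcal{K}}|_\infty}}{\sqrt N}\right],
\end{align*}
where
$$
	\alpha=\max\left\{\frac{4}{\sqrt c},\frac{45\sqrt\Delta}{1-c}\right\},\qquad\beta_1=\frac{1}{2r}\log\frac1c,\qquad\beta_2=1+\log\big(\varepsilon^{-10}\kappa^{-13}\big).
$$
\end{theorem}

Part (a) with $b=0$ gives Theorem \ref{thm:rvh}, with no dependence on $\Delta_{\mathcal{K}}$. Since $c\leq18\Delta^2(1-\varepsilon^{2\Delta})$, our range of $\varepsilon$ contains the range in \cite[Theorem 4]{BB}, and $\beta_1$ is at least the rate stated there. The next result shows that $\partial K$ cannot be replaced by $\partial\overline{K}$ in part (a).

\begin{theorem}[Counterexample]\label{thm:counter}
Let $0<\varepsilon,\kappa<1$ and $0<\eta<1-\varepsilon$. For all integers $b,k\geq0$ there is a model satisfying \eqref{eq:mix} strictly, with $r=1$, $\Delta=3$, $\Delta_{\mathcal{K}}=\Delta_{\overline{\mathcal{K}}}=2$ and $\mu$ a point mass, and there is a site $v\in K\in\mathcal{K}$, such that
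$$
	d(v,\partial K)=k,\qquad d(v,\partial\overline{K})=k+b,\qquad
	\lim_{N\to\infty}\VERT\pi^\mu_{k+3}-\hat\pi^\mu_{k+3}\VERT_{\{v\}}=\eta^k(\eta^3-\eta^7).
$$
\end{theorem}

The constants in \eqref{eq:claim} are the same for all these models. Letting $N\to\infty$ and then $b\to\infty$ therefore contradicts \eqref{eq:claim}, whatever the threshold on $\varepsilon$.

\subsection{How to Use the Persistently Enlarged Filter}

To produce one new particle, block $K$ draws an ancestor on $\overline{K}$ from its own weighted sample. It obtains values for the remaining sites within distance $r$ of $\overline{K}$ by drawing one particle from each block of $\mathcal{K}$ that contains such a site. It then simulates the transition on $\overline{K}$ and weights the result by the observations in $\overline{K}$. Each weight is a product of $|\overline{K}|$ factors, as in \eqref{eq:BB}. The extra cost is that the block simulates and stores $N|\overline{K}|$ coordinates instead of $N|K|$.

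\subsection{Spatial Homogeneity}

The persistently enlarged filter has the site-independent bound sought in \cite[Corollary 1]{BB}.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:main}, for every $v\in V$ and $n\geq0$,
$$
	\VERT\pi^\mu_n-\check\pi^\mu_n\VERT_{\{v\}}\leq\alpha\left[e^{-\beta_1(b-r)}+\frac{e^{\beta_2|\overline{\mathcal{K}}|_\infty}}{\sqrt N}\right].
$$
\end{corollary}

\begin{proof}
Let $v\in K$. Every site of $\partial\overline{K}$ is within distance $r$ of a site whose distance from $K$ exceeds $b$. Hence $d(v,\partial\overline{K})\geq b-r$, and part (b) applies.
\end{proof}

For example, let $G$ be a subgraph of $\mathbb{Z}^m$ and use single-site blocks, so that $|\overline{\mathcal{K}}|_\infty\leq(2b+1)^m$. Following the tuning in \cite{RvH}, for large $N$ take the largest $b$ with $\beta_2(2b+1)^m\leq\frac14\log N$. The error is then $O(\exp(-\beta(\log N)^{1/m}))$ for some $\beta>0$, uniformly over sites, times and the size of $V$.

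\subsection{Discussion on the Enlarged Blocked Filter}\label{sec:disc}

In \eqref{eq:BB} the parameter $b$ enters only through the weights. If the observations carry no information, then $b$ has no effect at all, while the blocking still causes a bias.

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Let $G$ be the path on $\{-L,\dots,L\}$ with $L=b+k+1$, and let $r=1$. Take the two blocks $K=\{1,\dots,L\}$ and $V\setminus K$. Then $\partial K=\{1\}$ and $\partial\overline{K}=\{1-b\}$, so the site $v=k+1$ is at the stated distances. At every site $w$ let $\mathbb{X}^w=\mathbb{Y}^w=\{-1,1\}$, with uniform probabilities as reference measures. Let $g^w\equiv1$, $X^w_0=1$ and
$$
	p^w(x,z^w)=1+\eta z^wm_w(x),\qquad
	m_w(x)=\begin{cases}0,&w<0,\\ x^0x^1,&w\in\{0,1\},\\ x^{w-1},&w\geq2.\end{cases}
$$
Here superscripts on $x$ are site labels. The bounds \eqref{eq:mix} hold strictly. Given $X_{n-1}=x$, the coordinates of $X_n$ are independent with means $\eta m_w(x)$.

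The exact filter is the law of $X_n$. Since $m_0m_1\equiv1$, we have $\mathbf{E}[X^0_2X^1_2]=\eta^2$. Hence $\mathbf{E}[X^1_3]=\eta^3$ and $\pi^\mu_{k+3}(x^{k+1})=\eta^{k+3}$.

The ideal filter satisfies $\tilde\pi^\mu_n=\mathsf{B}\mathsf{P}\tilde\pi^\mu_{n-1}$, whatever $b$ is. Under it the sites $0$ and $1$ are independent with a common mean $u_n$, where $u_0=1$ and $u_n=\eta u_{n-1}^2$. Hence $u_3=\eta^7$ and $\tilde\pi^\mu_{k+3}(x^{k+1})=\eta^{k+7}$.

The total variation distance between two laws on $\{-1,1\}$ is the absolute difference of their means, which here is $\eta^k(\eta^3-\eta^7)$. Finally, $\mathbb{X}$ is finite, $\mathsf{B}$ and $\mathsf{P}$ are continuous, and $\mathbf{E}\|\mathsf{S}^N\rho-\rho\|\leq|\mathbb{X}|/\sqrt N$ for every $\rho$. By induction on $n$, $\hat\pi^\mu_n\to\tilde\pi^\mu_n$ in probability as $N\to\infty$. Bounded convergence gives the stated limit.
\end{proof}

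The calculation is unchanged for single-site blocks and for any $L\geq k+1$, so Theorem 4 and Corollary 1 of \cite{BB} also fail. Allowing the constants in \eqref{eq:claim} to depend on $b$ does not help. Indeed, for $k=0$, $L=1$ and $b=2$ we have $\partial\overline{K}=\emptyset$, and the claimed bias is zero.

The same family shows that our two adjustments to the statement are needed. Take $b=0$, so that $\hat\pi^\mu_n$ and $\check\pi^\mu_n$ both tend to $\tilde\pi^\mu_n$ as $N\to\infty$.
\begin{itemize}
	\item \emph{The factor $|I|$ cannot be dropped.} Take $j$ disjoint copies of the example, merge corresponding blocks, and let $I$ consist of the copies of $v$. On $I$, the measures $\pi^\mu_{k+3}$ and $\tilde\pi^\mu_{k+3}$ are $j$-fold products of two different laws. Their distance tends to $2$ as $j\to\infty$, whereas $\alpha e^{-\beta_1k}<1$ for large $k$.
	\item \emph{The initial law cannot be arbitrary.} On the same path take $m_w(x)=x^w$ for all $w$, and let $\mu$ be uniform on the two constant configurations. Change one observation density to $g^{-L}(x,y)=1+\eta xy$, with $\eta<1-\max(\varepsilon,\kappa)$. Then $\pi^\mu_1(x^L)=\eta^3Y^{-L}_1$ and $\tilde\pi^\mu_1(x^L)=0$, although $d(L,\partial K)=L-1$ is arbitrarily large.
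\end{itemize}

\subsection{Proof Strategy}

Fix a block $K$, and let $W$ be the set of sites on which it keeps its particles from one step to the next. Thus $W=K$ in part (a) and $W=\overline{K}$ in part (b). Both parts are proved together, in four steps:
\begin{enumerate}
	\item We prove a weighted form of the Dobrushin comparison inequality.
	\item We bound the Dobrushin coefficients of the exact posterior $\Gamma$ of $(X_0,\dots,X_n)$.
	\item We bound the error of one sampling step.
	\item We build from the particle filter a random path measure $Q$. Away from $\partial W$, it differs from $\Gamma$ inside $W$ only by factors $h_s$ that are close to $1$. One comparison of $Q$ with $\Gamma$ gives the theorem.
\end{enumerate}
The comparison requires weak dependence of $\Gamma$ only, which is why nothing of that kind has to be proved for the approximate filter.

Several ingredients are borrowed. Step 1 is due to Dobrushin \cite{Dob} and F\"ollmer \cite{Fol}, and its proof is a compressed form of their method of estimates. Applying it to the space-time posterior, and measuring a sampling error only after the next transition has smoothed it, are ideas used in \cite{RvH}. Step 3 is the standard device of replacing one sample by an independent copy, as in \cite{BE}. The measure $Q$ is related to the backward representations of particle smoothers in \cite{DDS,FS}. Our contribution is Step 4, in which this one measure carries both sources of error.

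\subsection{Proof of the Main Result}\label{sec:proof}

\subsubsection*{Step 1: The comparison inequality}

Let $\Omega=\prod_{i\in T}\Omega_i$ be a finite product of measurable spaces. All functions $f$ below are bounded and measurable. Write $x\sim_jx'$ if $x$ and $x'$ agree off coordinate $j$, and let $\osc_jf:=\sup_{x\sim_jx'}|f(x)-f(x')|$. For each $i$ let $\gamma_i(x,\cdot)$ be a probability kernel from $\Omega$ to $\Omega_i$ that does not depend on $x_i$. Let $\gamma_if(x)$ be the mean of $f$ when coordinate $i$ of $x$ is redrawn from this kernel, and put
$$
	C_{ij}:=\tfrac12\sup_{x\sim_jx'}\|\gamma_i(x,\cdot)-\gamma_i(x',\cdot)\|.
$$

\begin{lemma}\label{lem:dob}
Let $\Gamma$ and $Q$ be probability measures on $\Omega$ and let $a_i>0$ for $i\in T$. Suppose that, for all $i$ and $f$,
$$
	\Gamma(\gamma_if)=\Gamma(f),\qquad|Q(f-\gamma_if)|\leq a_i\osc_if,\qquad\sum_jC_{ij}a_j\leq\tfrac12a_i.
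$$
Then $|\Gamma(f)-Q(f)|\leq2\sum_ia_i\osc_if$ for all $f$.
\end{lemma}

\begin{proof}
Put $[f]:=\sum_ia_i\osc_if$, and let $\tau\geq0$ be the least constant with $|\Gamma(f)-Q(f)|\leq\tau[f]$ for all $f$. It is finite because $\sup f-\inf f\leq\sum_i\osc_if$. We have $\osc_i(\gamma_if)=0$. For $j\neq i$, changing $x_j$ first in $f$ and then in the kernel gives $\osc_j(\gamma_if)\leq\osc_jf+C_{ij}\osc_if$. Hence $[\gamma_if]\leq[f]-\frac12a_i\osc_if$, and
$$
	|\Gamma(f)-Q(f)|\leq|\Gamma(\gamma_if)-Q(\gamma_if)|+|Q(f-\gamma_if)|\leq\tau[f]+(1-\tau/2)\,a_i\osc_if.
$$
Averaging over $i$ bounds the left side by $\big(\tau+(1-\tau/2)/|T|\big)[f]$. Minimality of $\tau$ forces $\tau\leq2$.
\end{proof}

\subsubsection*{Step 2: The exact posterior}

The theorem is trivial for $n=0$, so fix $n\geq1$. Let $T=\{0,\dots,n\}\times V$ and $\Omega=\mathbb{X}^{n+1}$. By \eqref{eq:mix} each $\psi^v$ is finite. Let $\lambda^v$ be its normalisation to a probability measure, and let $\lambda=\bigotimes_v\lambda^v$. Then $\pi^\mu_n$ is the law of $x_n$ under
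$$
	\Gamma(dx_0,\dots,dx_n)\propto\mu(dx_0)\prod_{s=1}^n\Big[\prod_{v\in V}p^v(x_{s-1},x^v_s)\,g^v_s(x^v_s)\Big]\lambda(dx_s).
$$
Say that the factor $p^v(x_{s-1},x^v_s)$ is \emph{attached} to $(s,v)$ and to the indices $(s-1,w)$ with $w\in N(v)$. Each factor is attached to at most $\Delta+1$ indices, and each index has at most $\Delta+1$ factors attached to it. For $i=(s,v)$ let $\gamma_i$ be the conditional law of $x^v_s$ under $\Gamma$ given the other coordinates. Explicitly, multiply $g^v_s\lambda^v$ (or $\mu^v$ if $s=0$) by the factors attached to $i$, and normalise. Then $\Gamma(\gamma_if)=\Gamma(f)$.

Suppose that exactly $k$ factors are attached to both $i$ and $j\neq i$. Omitting them from the definition of $\gamma_i$ gives a kernel $\gamma'$ that does not depend on $x_j$, and $\gamma_i\geq\varepsilon^{2k}\gamma'$ by \eqref{eq:mix}. Thus $C_{ij}\leq1-\varepsilon^{2k}\leq k(1-\varepsilon^2)$. Also $C_{ii}=0$. It follows that
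\begin{equation}\label{eq:C}
	\sum_jC_{ij}\leq\Delta(\Delta+1)(1-\varepsilon^2)=\frac c2,\qquad
	C_{(s,v)(t,w)}=0\ \text{ if }\ |s-t|>1\ \text{ or }\ d(v,w)>2r.
\end{equation}

\subsubsection*{Step 3: One sampling step}

Write $M=|\overline{\mathcal{K}}|_\infty$. Let $U:=\big(\bigcup_{v\in\overline{K}}N(v)\big)\setminus W$ be the set of sites that block $K$ reads from other blocks, so that $|U|\leq\Delta M$. Define random measures $\nu_s$ on $\mathbb{X}^W$ and $\theta_s$ on $\mathbb{X}^U$ by
$$
	\text{(a)}\quad\nu_s=\mathsf{B}^K\hat\pi^\mu_s,\quad\theta_s=\mathsf{B}^U\hat\pi^\mu_s;\qquad\qquad
	\text{(b)}\quad\nu_s=\nu^K_s,\quad\theta_s=\mathsf{B}^U\check\pi^\mu_s.
$$
For $s\geq1$ let $\xi_1,\dots,\xi_N$ be the particles used by block $K$ at time $s$. They lie in $\mathbb{X}$ in case (a) and in $\mathbb{X}^{\overline{K}}$ in case (b). Let $\mathbf{E}_{s-1}$ denote expectation given all sampling before time $s$. In both cases the $\xi_i$ are conditionally i.i.d., and their restrictions to $\overline{K}$ have the $\psi^{\overline{K}}$-density
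\begin{equation}\label{eq:law}
	z\mapsto\int\prod_{v\in\overline{K}}p^v(x,z^v)\,\nu_{s-1}(dx^W)\,\theta_{s-1}(dx^U).
\end{equation}
With $\bar g_s(z):=\prod_{v\in\overline{K}}g^v_s(z^v)$, the measure $\nu_s$ and its unsampled counterpart $\rho_s$ are
$$
	\nu_s(f)=\frac{\sum_i\bar g_s(\xi_i)f(\xi^W_i)}{\sum_i\bar g_s(\xi_i)},\qquad
	\rho_s(f):=\frac{\mathbf{E}_{s-1}[\bar g_s(\xi_1)f(\xi^W_1)]}{\mathbf{E}_{s-1}[\bar g_s(\xi_1)]}.
$$
We also put $\rho_0:=\nu_0=\mathsf{B}^W\mu$. The next estimate allows for the fact that, in case (a), $\nu_s$ and $\theta_s$ are built from the same particles.

\begin{lemma}\label{lem:samp}
For every $s\geq0$ and every non-random measurable $f:\mathbb{X}^W\times\mathbb{X}^U\to[-1,1]$,
$$
	\big\|\big((\nu_s-\rho_s)\otimes\theta_s\big)(f)\big\|_2\leq\sigma:=\frac{5\sqrt{\Delta M}\,\kappa^{-3M}}{\sqrt N}.
$$
\end{lemma}

\begin{proof}
The case $s=0$ is trivial. For $s\geq1$ we work conditionally on all earlier sampling, which fixes $\rho_s$. For a probability measure $\theta$ on $\mathbb{X}^U$ put
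$$
	F(\xi,\theta):=\tfrac12\kappa^M\bar g_s(\xi)\int\big[f(\xi^W,y)-\rho_s(f(\cdot,y))\big]\,\theta(dy).
$$
Then $|F|\leq1$, $|F(\xi,\theta)-F(\xi,\theta')|\leq\|\theta-\theta'\|$, and $\mathbf{E}_{s-1}F(\xi_i,\theta)=0$ for each fixed $\theta$. Since $\bar g_s\geq\kappa^M$, the variable to be estimated is at most $2\kappa^{-2M}|S|/N$ in absolute value, where $S:=\sum_iF(\xi_i,\theta_s)$.

Fix $i\neq j$, and let $\theta'_s$ be $\theta_s$ recomputed with $\xi_i$ replaced by an independent copy. In case (b), $\theta_s$ is built from the particles of other blocks, so $\theta'_s=\theta_s$. In case (a), $\theta_s$ is a product of at most $|U|$ weighted empirical measures, whose normalised weights never exceed $\kappa^{-2M}/N$. Replacing one particle moves each of these by at most $2\kappa^{-2M}/N$, since the other particles keep their relative weights. In both cases, therefore,
$$
	\|\theta_s-\theta'_s\|\leq2\Delta M\kappa^{-2M}/N.
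$$
As $\xi_i$ is conditionally independent of $(\xi_j,\theta'_s)$, we have $\mathbf{E}_{s-1}[F(\xi_i,\theta'_s)F(\xi_j,\theta'_s)]=0$. Hence $\mathbf{E}_{s-1}[F(\xi_i,\theta_s)F(\xi_j,\theta_s)]\leq4\Delta M\kappa^{-2M}/N$. Summing over $i\neq j$ and adding the $N$ diagonal terms gives $\mathbf{E}_{s-1}S^2\leq5N\Delta M\kappa^{-2M}$. The lemma follows because $2\sqrt5<5$.
\end{proof}

\subsubsection*{Step 4: The sampling error as a likelihood}

Put $A:=(\varepsilon\kappa)^{-M}$. For $s\geq1$ define
\begin{equation}\label{eq:q}
	q_s(x^W,z^W):=\iint\prod_{w\in\overline{K}}p^w(x,z^w)\,g^w_s(z^w)\;\lambda^{\overline{K}\setminus W}(dz^{\overline{K}\setminus W})\,\theta_{s-1}(dx^U)\ \in[A^{-1},A].
\end{equation}
Write $\nu q_s(z):=\int q_s(x,z)\nu(dx)$, and set
$$
	h_s:=\frac{\nu_{s-1}q_s}{\rho_{s-1}q_s}\in[A^{-2},A^2],\qquad h_0:=1.
$$
By \eqref{eq:law} and the definition of $\rho_s$,
$$
	\rho_s(dz)\propto\nu_{s-1}q_s(z)\,\lambda^W(dz)=h_s(z)\,\rho_{s-1}q_s(z)\,\lambda^W(dz).
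$$
So $(\rho_s)$ obeys an exact filtering recursion with the extra likelihood $h_s$. Integrating out $x_0,\dots,x_{n-1}$ in turn shows that $\rho_n$ is the law of $x^W_n$ under the random probability measure
$$
	Q(dx_0,\dots,dx_n)\propto\mu(dx_0)\prod_{s=1}^nq_s(x^W_{s-1},x^W_s)\,h_s(x^W_s)\,\lambda(dx_s)
$$
on $\Omega$. Below, $h_s$ also stands for the function $h_s(x_s^W)$ on $\Omega$.

\medskip\noindent\emph{The factors $h_s$ are close to $1$.} Let $D_s:=Q(|1-1/h_s|)$, so that $D_0=0$. Let $1\leq s\leq n$ and fix $z\in\mathbb{X}^W$. The inner integral in \eqref{eq:q} is a non-random function of $(x^W,x^U)$ bounded by $A$. Lemma \ref{lem:samp} at time $s-1$ therefore gives
$$
	\|1-1/h_s(z)\|_2=\left\|\frac{\nu_{s-1}q_s(z)-\rho_{s-1}q_s(z)}{\nu_{s-1}q_s(z)}\right\|_2\leq A^2\sigma.
$$
Under $Q$, the conditional $\lambda^W$-density of $x^W_s$ given the other coordinates is proportional to $q_sh_sq_{s+1}$, with the last factor absent if $s=n$. This product lies in $[A^{-4},A^4]$, so the law of $x^W_s$ is at most $A^8\lambda^W$. By Minkowski's inequality,
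\begin{equation}\label{eq:D}
	\|D_s\|_2\leq A^8\int\|1-1/h_s(z)\|_2\,\lambda^W(dz)\leq A^{10}\sigma.
\end{equation}

\medskip\noindent\emph{The measure $Q$ is nearly invariant away from the boundary.} Let $\ell(v):=d(v,V\setminus\mathrm{int}(W))$. For $v\in W$ this equals $d(v,\partial W)$, because every path leaving $W$ meets $\partial W$. Let $i=(s,v)$. For every $f$ we have $|f-\gamma_if|\leq\osc_if$ pointwise.

Suppose that $\ell(v)>r$, which means that $N(v)\subseteq\mathrm{int}(W)$. The factors in \eqref{eq:q} that involve $x^v$ or $z^v$ have index $w\in N(v)$. They contain no variable of integration, so they come out of the integral. Consequently the density of $h_s^{-1}Q$ with respect to $\Gamma$ does not depend on $x^v_s$, and $Q\big(h_s^{-1}(f-\gamma_if)\big)=0$. Subtracting this gives $Q(f-\gamma_if)=Q\big((1-1/h_s)(f-\gamma_if)\big)$. Therefore
\begin{equation}\label{eq:defect}
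	|Q(f-\gamma_if)|\leq\begin{cases}D_s\osc_if,&\ell(v)>r,\\ \osc_if,&\ell(v)\leq r.\end{cases}
\end{equation}

\medskip\noindent\emph{The comparison.} For each realisation of the particles, choose the positive weights
$$
	a_{(s,v)}:=c^{(\ell(v)-r)/(2r)}+c^{s-n}Z,\qquad Z:=\sigma+\sum_{t=0}^nc^{n-t}D_t,
$$
with $c^\infty=0$. The first term is at least $1$ when $\ell(v)\leq r$, and the second is at least $D_s$. So \eqref{eq:defect} gives $|Q(f-\gamma_if)|\leq a_i\osc_if$. By \eqref{eq:C}, $a_j\leq a_i/c$ whenever $C_{ij}>0$, and hence $\sum_jC_{ij}a_j\leq a_i/2$. The hypotheses of Lemma \ref{lem:dob} hold. Applied to a function $f$ of $x^I_n$ with $|f|\leq1$, it yields
$$
	|\pi^\mu_n(f)-\rho_n(f)|\leq4\sum_{v\in I}a_{(n,v)}\leq4|I|\Big(c^{-1/2}e^{-\beta_1d(I,\partial W)}+Z\Big).
$$
By \eqref{eq:D} and the triangle inequality, $\|Z\|_2\leq2A^{10}\sigma/(1-c)$. By Lemma \ref{lem:samp}, $\|\rho_n(f)-\nu_n(f)\|_2\leq\sigma$. Since $|I|\leq M$, we obtain
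$$
	\|\pi^\mu_n(f)-\nu_n(f)\|_2\leq\frac{4|I|}{\sqrt c}\,e^{-\beta_1d(I,\partial W)}+\frac{9MA^{10}\sigma}{1-c}.
$$
As $M^{3/2}\leq e^M$, we have $9MA^{10}\sigma\leq45\sqrt\Delta\,e^{\beta_2M}/\sqrt N$. Finally, $I\subseteq K$, so $\nu_n(f)$ equals $\hat\pi^\mu_n(f)$ in case (a) and $\check\pi^\mu_n(f)$ in case (b). This proves Theorem \ref{thm:main}.\qed

\section{Concluding Remarks}

In the worst case, the bias of the filters studied here is governed by the region on which a block keeps its particles between updates. Using more observations in the update may help in particular models, but it does not give the bound stated in \cite{BB}. Keeping the enlarged particles does give the decay claimed there.

Our argument bounds the total error directly. With $\mathsf{S}^N$ deleted we have $h_s\equiv1$ and $Z$ may be any positive number, so it also bounds the bias alone by $4c^{-1/2}|I|e^{-\beta_1d(I,\partial W)}$. It does not give a pure $N^{-1/2}$ bound on the distance between the particle filter and its ideal version, and we make no claim about the statement of that kind in \cite[Theorem 5]{BB}. We have also not treated the weaker mixing assumption of \cite{RvH2}.

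\end{document}
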